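# Optimal local barriers in structured convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a convex function on the positive orthant of $\mathbb R^n$ satisfying the compatibility condition of den Hertog, Jarre, Roos and Terlaky with constant $\gamma\ge1$. Glineur obtained a self-concordant barrier for its epigraph whose parameter grows like $(n+1)\gamma^2/3$. We determine exactly, for every $n$ and every $\gamma\ge 1$, the smallest parameter that a *local* construction can guarantee for all such functions. Here local means that the value of the barrier at a point depends only on the behaviour of $F$ near that point. The optimum is attained by a logarithmic barrier with two explicit weights. It follows that Glineur's asymptotic constant $1/3$ per variable is optimal for local constructions, and that they can lower his complexity value by a factor approaching $\sqrt2$ but never exceeding it. For separable functions, we also show that reading $F$, up to an additive constant, within relative distance $\rho$ leads to an optimal parameter of order $n\max\{1,\min\{\gamma,1/\rho\}\}^2$.

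**Keywords.** self-concordant barriers, lower bounds, compatibility, interior-point methods, entropy optimization.

## 1 Introduction

### 1.1 Barriers for epigraphs

A barrier for a closed convex set is a $C^3$ function $\Psi$ on its interior that has a positive definite Hessian and tends to $+\infty$ at the boundary. Write $\|h\|_z^2=\nabla^2\Psi(z)[h,h]$. As in [4], the barrier is $(\kappa,\nu)$-self-concordant if
$$\nabla^3\Psi(z)[h,h,h]\le2\kappa\|h\|_z^3\quad\text{and}\quad \nabla\Psi(z)[h]^2\le\nu\|h\|_z^2 \tag{1.1}$$
for all $z$ and $h$. The iteration bound of the short-step method is governed by the *complexity value* $\kappa\sqrt\nu$. Since scaling does not change this value, we take $\kappa=1$ and call $\nu$ the *parameter*.

Let $\gamma\ge1$, and let $\mathcal F$ be the class of convex $C^3$ functions on $\mathbb R^n_{++}$ that satisfy the condition of [2],
$$\nabla^3F(x)[h,h,h]\le3\gamma\,\nabla^2F(x)[h,h]\Big(\sum_i h_i^2/x_i^2\Big)^{1/2}. \tag{1.2}$$
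It contains the class $\mathcal S$ of separable functions $F(x)=\sum_i g_i(x_i)$ with $x|g_i'''(x)|\le3\gamma g_i''(x)$, which occur in extended entropy optimization. We seek barriers for the closure of $\{(x,u)\mid x>0,\ u>F(x)\}$.

### 1.2 Known results

Two functions are introduced in [4]. For $\gamma\ge1$ they are given by
$$r_1(\gamma)^2=\frac{\gamma^3}{3\gamma-2},\qquad r_2(\gamma)^2=\frac{(\gamma^2+\gamma+1)^2}{3\gamma^2+4\gamma+2}.$$
Improving on [2], Glineur shows that a multiple of $-\log(u-F(x))-\sum_i\log x_i$ has parameter $(n+1)r_2(\gamma)^2$ [4, Corollary 3.1]. The compatibility theory of Nesterov and Nemirovskii [9], in the form given in [7, Chapter 9], provides the parameter $1+n\gamma^2$. These are the best general formulas known to us.

Could another formula, perhaps involving derivatives of $F$, do much better? The available lower bounds [3, 5, 9, 11, 12] cannot decide this. They concern individual sets, and each of our epigraphs has a barrier with parameter $n+1$, namely the universal barrier [6]. That barrier is defined by an integral involving the whole of $F$. Any lower bound that grows with $\gamma$ must therefore restrict the information used.

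**Definition 1.1** *A* construction with parameter $\nu$ *on a class of functions assigns to each member $F$ a $(1,\nu)$-self-concordant barrier $\Psi_F$ for its epigraph. It is* local *if $\Psi_F(x,u)=\Psi_{\tilde F}(x,u)$ whenever $F$ and $\tilde F$ agree in a neighbourhood of $x$.*

A local construction may use all available derivatives of $F$ at $x$. We assume no symmetry, no homogeneity and no continuity with respect to $F$.

### 1.3 Purpose and organization of the paper

The polynomial
$$f(z)=z^2(3-z)$$
increases from $0$ to $4$ on $[0,2]$, and $r_1(\gamma)^2=4/f(2/\gamma)$. By monotonicity, there is a unique pair of positive numbers $s,t$ with
$$s+\gamma t=2,\qquad f(t)=nf(s). \tag{1.3}$$
It satisfies $s\le t$ and $s+t\le2$. We set
$$\nu^*(n,\gamma)=\frac4{f(s)}.$$

**Theorem 1.1** *Let $n\ge1$ and $\gamma\ge1$. The smallest parameter of a local construction on $\mathcal F$ is $\nu^*(n,\gamma)$. The same is true on the smaller class $\mathcal S$.*

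Section 2 gives the construction and Section 3 proves the lower bound. Section 4 measures what is gained when locality is relaxed, and Section 5 applies the results to extended entropy optimization.

We use four standard properties of a $(1,\nu)$-self-concordant barrier for a set $C$, see [9, Theorem 2.1.1 and Proposition 2.3.2] and [4, Theorem 2.1].

- (P1) If $\|h\|_z<1$, then $z+h\in\operatorname{int}C$.
- (P2) $\nabla\Psi(z)[z'-z]\le\nu$ for every $z'\in C$.
- (P3) If $z\pm h\in C$, then $\|h\|_z\le1+3\nu$.
- (P4) Along a line, $(\Psi'')^{-1/2}$ is 1-Lipschitz. This uses only the first inequality in (1.1).

Throughout, $\chi$ is a fixed smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.

## 2 The best logarithmic barrier

### 2.1 Admissible weights

**Lemma 2.1** *Suppose that*
$$v f(c)+w f(b)\ge4\quad\text{for all } b,c\ge0 \text{ with } c+\gamma b=2. \tag{2.1}$$
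*Then, for every $F\in\mathcal F$, the function*
$$\Psi_F(x,u)=-v\log(u-F(x))-w\sum_i\log x_i \tag{2.2}$$
*is a $(1,v+nw)$-self-concordant barrier.*

*Proof.* The endpoints of (2.1) give $v\ge1$ and $w\ge r_1(\gamma)^2$, so (2.2) is a barrier. The second inequality in (1.1) follows from [4, Lemma 3.1] by scaling and addition.

For a direction $(h,h_u)$, put
$$a=v\,\frac{\nabla^2F[h,h]}{u-F},\qquad b^2=\sum_i\frac{h_i^2}{x_i^2},\qquad c=\frac{|h_u-\nabla F[h]|}{u-F}.$$
Differentiating as in [2, 4], we find that the second and third directional derivatives $H$ and $T$ satisfy
$$H=vc^2+wb^2+a,\qquad T\le2vc^3+2wb^3+3a(c+\gamma b). \tag{2.3}$$
A nonzero direction can be scaled so that $c+\gamma b=2$. Eliminating $a$ then gives
$$T\le6H-2\big(vf(c)+wf(b)\big)\le6H-8\le2H^{3/2},$$
because $H^{3/2}-3H+4=(\sqrt H-2)^2(\sqrt H+1)$. □

### 2.2 Optimal weights

**Theorem 2.1** *Let $(s,t)$ solve (1.3), and define $v,w>0$ by*
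$$\frac wv=\frac{\gamma^2s}{2-t},\qquad vf(s)+wf(t)=4.$$
*Then (2.2) is a local construction on $\mathcal F$ with parameter $\nu^*(n,\gamma)$.*

*Proof.* The derivative of $b\mapsto vf(2-\gamma b)+wf(b)$ is
$$3b\,\big[w(2-b)-v\gamma^2(2-\gamma b)\big].$$
The bracket is affine in $b$ and vanishes at $b=t$. Its slope $v\gamma^3-w$ is nonnegative, since $s\le2-t$. The minimum over $[0,2/\gamma]$ is therefore attained at $t$, which proves (2.1). Finally, (1.3) gives $(v+nw)f(s)=4$. □

**Note 2.1** For $n=1$ we have $s=t=2/(\gamma+1)$, hence
$$v=\frac{(\gamma+1)^2}{3\gamma+1},\qquad w=\gamma v,\qquad \nu^*(1,\gamma)=\frac{(\gamma+1)^3}{3\gamma+1}=r_1(\gamma+1)^2.$$
In general $\nu^*=4n/f(t)$ with $t=(2-s)/\gamma$, and $s\to0$ as $n\gamma\to\infty$. Thus $\nu^*\sim n\,r_1(\gamma)^2$ in this limit. The identity $f(s)+\gamma^2f(t)=4+\gamma^2(\gamma-1)t^3$ shows that $\nu^*<1+n\gamma^2$ whenever $\gamma>1$. Some rounded values follow.

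| $n$ | $\gamma$ | $1+n\gamma^2$ | $(n+1)r_2(\gamma)^2$ | $\nu^*(n,\gamma)$ |
|---|---|---|---|---|
| 1 | 2 | 5 | 4.45 | 3.86 |
| 1 | 10 | 101 | 72.05 | 42.94 |
| 4 | 2 | 17 | 11.14 | 11.04 |
| 100 | 2 | 401 | 225.0 | 212.8 |

## 3 Lower bound for local constructions

Fix a local construction on $\mathcal S$ with parameter $\nu$. We first show that it depends on $F$ only through the slack $u-F(x)$. A partial Legendre transform then turns self-concordancy into differential inequalities for a single function, which we average.

In Sections 3.1 and 3.2 we allow each component $g_i$ its own constant $\gamma_i\ge1$, for later use. Let $\mathcal S^\circ$ be the subclass on which the inequalities $x|g_i'''|<3\gamma_ig_i''$ hold strictly everywhere. It is convex, and stable under positive scaling and under addition of affine functions.

### 3.1 Reduction to a formula

The next lemma is in the spirit of Peetre's theorem that local linear operators are differential operators [10]. Here the bound on third derivatives forces the order to be zero.

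**Lemma 3.1** *There is a function $\Phi$ such that $\Psi_F(x,u)=\Phi(x,u-F(x))$ for all $F\in\mathcal S^\circ$.*

*Proof.* Fix $x$ and $\sigma>0$. Let $F_0,F_1\in\mathcal S^\circ$ have the same value $y$ at $x$, and put $u=y+\sigma$. We can write
$$F_1(x')-F_0(x')=\sum_ie_i(x_i')\quad\text{with } e_i(x_i)=0.$$
Let $F_\lambda=(1-\lambda)F_0+\lambda F_1$. For a large integer $N$, put $\ell=N^{-2/5}$ and define, for $0\le k<N$,
$$\tilde F_k(x')=F_{k/N}(x')+\frac1N\sum_i\chi\Big(\frac{x_i'-x_i}{\ell}\Big)e_i(x_i').$$
Each added term is supported near $x_i$, and its derivatives of order at most three are $O(N^{-1}\ell^{-2})=o(1)$. Hence all $\tilde F_k$ belong to $\mathcal S^\circ$ when $N$ is large.

The epigraphs of all these functions contain a fixed ball centred at $(x,u)$. By (P1) and (1.1), their barriers have uniformly bounded third derivatives on a smaller ball.

Consider $\Psi_{\tilde F_k}-\Psi_{F_{k/N}}$ along the line $(x+\epsilon(1,\dots,1),u)$. By locality it vanishes for $|\epsilon|>2\ell$, so Taylor's formula shows that it is $O(\ell^3)$ at $\epsilon=0$. Since $\tilde F_k=F_{(k+1)/N}$ near $x$, summation over $k$ gives
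$$|\Psi_{F_1}(x,u)-\Psi_{F_0}(x,u)|=O(N\ell^3)=O(N^{-1/5}).$$
The left-hand side is therefore zero. Denote the common value by $\Phi(x,\sigma,y)$.

It remains to remove the dependence on $y$. Adding $\alpha+\beta x_1$ to a fixed $F\in\mathcal S^\circ$ transforms its epigraph by an affine map that preserves $x$ and the slack. By (P1) and (1.1), the barrier at slack $\sigma$ is then Lipschitz near $x$, with a constant $L$ independent of $\alpha$ and $\beta$. If $x'$ is close to $x$ and $x_1'\ne x_1$, we can choose $\alpha,\beta$ to prescribe arbitrary values $y,y'$ at $x,x'$. Thus
$$|\Phi(x,\sigma,y)-\Phi(x',\sigma,y')|\le L|x-x'|.$$
Apply this to two values of $y$ with the same $y'$, and let $x'\to x$. □

### 3.2 A partial Legendre transform

On the half-line $u=F(x)+\sigma$, $\sigma>0$, properties (P1) and (P2) give $\partial_u^2\Psi_F\ge\sigma^{-2}$ and $1/\sigma\le-\partial_u\Psi_F\le\nu/\sigma$. Hence, for $\tau>0$, the minimum
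$$G_F(x,\tau)=\min_u\{\tau u+\Psi_F(x,u)\}$$
is attained at a unique point $u(x,\tau)$, which is a $C^2$ function. Since $\partial_\tau G_F=u$ and $\nabla_xG_F=\nabla_x\Psi_F$, the function $G_F$ is $C^3$. The following lemma does not use locality. Its proof is the argument for partial minimization found in [11, Lemma 3], see also [1].

**Lemma 3.2** *For every direction $d=(h,k)$ in the variables $(x,\tau)$,*
$$|\nabla^3G_F[d,d,d]|\le2\big(\nabla^2_xG_F[h,h]-k^2\partial_\tau^2G_F\big)^{3/2}. \tag{3.1}$$
*The expression in parentheses is the squared local norm of $\hat h=(h,u')$, where $u'=\nabla u[d]$.*

*Proof.* At $(x,\tau)+\epsilon d$ the minimizer is $u+\epsilon u'+O(\epsilon^2)$. Replacing it by $u+\epsilon u'$ changes the minimum by $O(\epsilon^4)$, so
$$G_F((x,\tau)+\epsilon d)=(\tau+\epsilon k)(u+\epsilon u')+\Psi_F((x,u)+\epsilon\hat h)+O(\epsilon^4).$$
The third derivatives of $G_F$ and $\Psi_F$ along these lines agree. Moreover $\|\hat h\|^2=\nabla^2G_F[d,d]-2ku'$, and we conclude by substituting $u=\partial_\tau G_F$. □

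By Lemma 3.1, we have $G_F(x,\tau)=\tau F(x)+B(x,\tau)$ with one function $B$ for all $F\in\mathcal S^\circ$. Introduce the coordinates $\xi_i=\log x_i$ and $\theta=\log\tau$, and the functions
$$W_i=-x_i\partial_{x_i}B,\qquad V=\tau\partial_\tau B,\qquad P_i=x_i^2\partial_{x_i}^2B,\qquad Q=-\tau^2\partial_\tau^2B.$$
They are related by
$$P_i=W_i-\partial_{\xi_i}W_i,\qquad Q=V-\partial_\theta V. \tag{3.2}$$

**Lemma 3.3** *Fix $i$, write $P=P_i$ and $\xi=\xi_i$, and denote derivatives by subscripts. For all $a\ge0$, $b>0$ and $c\ge0$,*
$$b^3(2P-P_\xi)+3b^2cP_\theta+3bc^2Q_\xi+c^3(2Q-Q_\theta)+3a(c+\gamma_ib)\le2(a+b^2P+c^2Q)^{3/2}. \tag{3.3}$$
*Moreover,*
$$|2Q-Q_\theta|\le2Q^{3/2}. \tag{3.4}$$

*Proof.* In (3.1), take $h_i=-bx_i$, $h_j=0$ for $j\ne i$, and $k=c\tau$. The first four terms of (3.3) are the third derivative of $B$ in this direction.

Choose $g_i(x)=\alpha x^{-\beta}$ with $\alpha>0$ and $0<\beta<3\gamma_i-2$, and $g_j=-\log$ for $j\ne i$. At the point considered, $a=\tau g_i''h_i^2$ can be given any positive value by adjusting $\alpha$. The third derivative of $\tau F$ equals $a((\beta+2)b+3c)$. Letting $\beta\to3\gamma_i-2$ proves (3.3) for $a>0$, and the case $a=0$ follows by continuity. Inequality (3.4) is the case $h=0$ of (3.1). □

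**Lemma 3.4** *At every point,*
$$V\ge1,\qquad W_i\ge r_1(\gamma_i)^2,\qquad V+\sum_iW_i\le\nu,$$
$$r_1(\gamma_i)^2\le P_i\le\nu^2,\qquad 0<Q\le\min\{\nu,V^2\}.$$

*Proof.* If $\sigma$ is the slack at the minimizer, then $V=\tau\sigma\ge1$ and $Q=\tau^2/\partial_u^2\Psi_F$. The bounds on $Q$ follow from (1.1) and from $\partial_u^2\Psi_F\ge\sigma^{-2}$.

Apply (P2) with $z'=(x',F(x'))$, replace $F$ by $\epsilon F$ and let $\epsilon\to0$. We obtain
$$\nabla_xB[x'-x]+V\le\nu\quad\text{for all } x'>0.$$
Hence $W_i\ge0$ and $V+\sum_iW_i\le\nu$. The same limit in Lemma 3.2 shows that $B(\cdot,\tau)$ is convex and satisfies the first inequality in (1.1).

Suppose that $P_i<r_1(\gamma_i)^2$ at some point. We may then use (3.3) with $c=0$, $b=2/\gamma_i$ and $a=4-b^2P_i\ge0$, which gives
$$b^3\partial_{\xi_i}P_i\ge2f(b)\big(r_1(\gamma_i)^2-P_i\big).$$
As $\xi_i$ decreases, $P_i$ decreases at a rate bounded away from zero and eventually becomes negative. This contradicts convexity, so $P_i\ge r_1(\gamma_i)^2$.

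Finally, $\partial_{x_i}B\le0$ implies $W_i\ge x_i\int_{x_i}^\infty\partial_{x_i}^2B$. The bound just proved yields $W_i\ge r_1(\gamma_i)^2$. Estimating the same integral with (P4) yields $W_i\ge\sqrt{P_i}$, hence $P_i\le\nu^2$. □

### 3.3 Averaging

From now on all $\gamma_i$ equal $\gamma$, and $(s,t)$ solves (1.3). If we could always take $a=4-t^2P-s^2Q$ in (3.3), we would obtain a linear inequality whose derivative terms vanish on average. This choice is not permitted where $P$ or $Q$ is large. The next lemma controls $Q$, and large values of $P$ will be handled by changing the direction.

**Lemma 3.5** *If $\nu\le\nu^*(n,\gamma)$, there is a constant $z\in(0,2)$ such that $s^2Q\le z^2$ everywhere and*
$$8+z^3\le2(3-t)(4-z^2). \tag{3.5}$$

*Proof.* Put $d=2-t>0$. After division by $2+z$, inequality (3.5) becomes $z^2\le2d(2-z)$.

If $d\ge4/3$, this holds for $z=4/3$. In that case $s\le t\le2/3$, and
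$$s^2Q\le s^2\nu^*=\frac4{3-s}\le\frac{12}7<z^2.$$

If $d<4/3$, it holds for $z=6d/(2+3d)$. Lemma 3.4 gives $\sqrt Q\le V\le\nu^*-nr_1(\gamma)^2$. Substituting $n=f(t)/f(s)$ and $\gamma=(2-s)/t$, we find
$$s\sqrt Q\le Z:=\frac{12d-s(6-s)(1+d)}{(3-s)(2+2d-3s)}.$$
The denominator is positive, since $s\le d$ and $s\le1$. Clearing denominators shows that $z-Z$ has the sign of
$$2s(6-s)+3d^2s(2-s)+d(12-36s+13s^2).$$
The first two terms add up to at least $s(10+3d^2)\ge\frac{23}2sd$, because $s\le1$ and $d<4/3$. The whole expression is thus at least $d(12-\frac{49}2s+13s^2)$. This quadratic in $s$ has negative discriminant, so $Z<z$. □

*Proof of Theorem 1.1.* A construction on $\mathcal F$ restricts to one on $\mathcal S$. In view of Theorem 2.1, it is enough to assume $\nu\le\nu^*$ and prove $\nu\ge\nu^*$.

Take $z$ from Lemma 3.5, fix $i$, and put
$$p=t^2P_i,\qquad q=s^2Q,\qquad \mu=\mu(p)=\min\Big\{1,\sqrt{(4-z^2)/p}\Big\}.$$
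Then $a=4-\mu^2p-q$ is nonnegative. Apply (3.3) with this $a$, with $b=\mu t$ and with $c=s$. The right-hand side equals $16$, and $c+\gamma b\ge2\mu$. Dividing by $\mu$, we get
$$\mu^2t(2p-p_\xi)+3\mu s\,p_\theta+3t\,q_\xi+\frac s\mu(2q-q_\theta)\le\frac{16}\mu-6a.$$
By (3.4), we also have $-s(2q-q_\theta)\le2z^3$. Add this inequality with the weight $1/\mu-1$, and collect the derivative terms in
$$D=-t\mu^2p_\xi+3t\,q_\xi+3s\mu\,p_\theta-s\,q_\theta.$$
The result is
$$\frac D2\le(3-t)p+(3-s)q-4+\Big[\Big(\frac1\mu-1\Big)(8+z^3)-(3-t)(1-\mu^2)p\Big].$$
The bracket vanishes when $\mu=1$. When $\mu<1$, we have
$$(1-\mu^2)p=(4-z^2)(\mu^{-2}-1)\ge2(4-z^2)(\mu^{-1}-1),$$
so the bracket is nonpositive by (3.5). At every point, therefore,
$$\frac D2\le f(t)P_i+f(s)Q-4. \tag{3.6}$$

Since $\mu$ depends only on $p$, the function $D$ is a divergence:
$$D=\partial_\xi\Big(3tq-t\int_0^p\mu(r)^2\,dr\Big)+\partial_\theta\Big(3s\int_0^p\mu(r)\,dr-sq\Big).$$
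Both components are $C^1$, and they are bounded by Lemma 3.4. Let $\langle\cdot\rangle$ denote the average over the cube $[-L,L]^{n+1}$ in the coordinates $(\xi_1,\dots,\xi_n,\theta)$. Then $\langle D\rangle=O(1/L)$.

Average (3.6) over this cube and over $i$. Using $f(t)=nf(s)$, we obtain
$$f(s)\Big\langle Q+\sum_iP_i\Big\rangle\ge4-O(1/L).$$
On the other hand, (3.2) and Lemma 3.4 give
$$\Big\langle Q+\sum_iP_i\Big\rangle=\Big\langle V+\sum_iW_i\Big\rangle+O(1/L)\le\nu+O(1/L).$$
Letting $L\to\infty$ proves $\nu\ge4/f(s)$. □

**Corollary 3.1** *For $\gamma\ge1$, no local construction on $\mathcal F$ lowers the complexity value $\sqrt{n+1}\,r_2(\gamma)$ of [4] by a factor larger than $\sqrt2$. This factor is approached for $n=1$ as $\gamma\to\infty$.*

*Proof.* The weights of Theorem 2.1 satisfy (2.1). Taking $b=c$ and then $c=0$ gives $v+w\ge r_1(\gamma+1)^2$ and $w\ge r_1(\gamma)^2$. Clearing denominators shows that $r_1(\gamma+1)^2\ge r_2(\gamma)^2$ and $2r_1(\gamma)^2\ge r_2(\gamma)^2$. Hence $\nu^*=v+nw\ge\frac{n+1}2r_2(\gamma)^2$. The last claim follows from Note 2.1. □

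## 4 Constructions with a positive range

The universal barrier reads all of $F$, and its parameter does not depend on $\gamma$. For separable functions, we now describe the transition between this situation and Theorem 1.1.

**Definition 4.1** *A construction has* range $\rho>0$ *if $\Psi_{\tilde F}(x,u+c)=\Psi_F(x,u)$ whenever $\tilde F-F$ equals a constant $c$ on the box $\{x'\mid |\log(x_i'/x_i)|\le\rho\text{ for all }i\}$.*

**Theorem 4.1** *Let $\gamma\ge1$, $\rho>0$ and $\omega=\max\{1,\min\{\gamma,1/\rho\}\}$. The infimum of the parameters of constructions of range $\rho$ on $\mathcal S$ lies between two positive absolute multiples of $n\omega^2$.*

*Proof.* All constants in this proof are absolute.

**Lower bound.** Let $F=-A\sum_i\log x_i$ with $A>0$, and let $G=G_F(\cdot,1)$. Property (P2) gives
$$\nabla G(x)[x'-x]\le\nu+F(x')-F(x).$$
Letting $x_i'\to\infty$ shows that $\partial_iG\le0$, while $x'=x/2$ gives $-\sum_ix_i\partial_iG\le2\nu+2nA$. Consequently, if $x_i^2\partial_i^2G\ge H_0$ everywhere and for all $i$, integration in $x_i$ yields
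$$nH_0\le2\nu+2nA. \tag{4.1}$$
By Lemma 3.2 and (P1), we may take $H_0=1$. Letting $A\to0$ gives $\nu\ge n/2$, which settles the case $\omega\le10$.

Assume $\omega>10$. Put $\ell=1/\omega\ge\rho$ and $A=\epsilon\omega^2$, with $0<\epsilon\le1$. Fix $x$ and $i$, and define
$$\tilde F(x')=F(x')+c_1\epsilon\,\chi\big(\ell^{-1}\log(x_i'/x_i)\big).$$
If $c_1>0$ is small enough, the modified component satisfies $x^2g''\ge5A/6$ and $x^3|g'''|\le2A+A\gamma/2$. Hence $\tilde F\in\mathcal S$.

Regard $G$ and $\tilde G=G_{\tilde F}(\cdot,1)$ as functions of $y=x_i'/x_i$, the other coordinates being fixed. By Definition 4.1, their difference is $c_1\epsilon$ at $y=1$ and vanishes for $y\ge1+4\ell$.

Let $H=G''(1)=x_i^2\partial_i^2G(x)$, and suppose $H\le(16\ell)^{-2}$. Apply (P4) to $G$ from $1$ to $1+4\ell$, and then to $\tilde G$ in the opposite direction. Both second derivatives are at most $4H$ on this interval, so both third derivatives are $O(H^{3/2})$. Taylor's formula now gives $c_1\epsilon=O(H^{3/2}\ell^3)$.

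Whether or not $H\le(16\ell)^{-2}$, we conclude that $H\ge c_2\epsilon^{2/3}\omega^2$ with $c_2>0$. By (4.1),
$$2\nu\ge n\omega^2(c_2\epsilon^{2/3}-2\epsilon),$$
and it suffices to fix a small $\epsilon$.

**Upper bound.** Theorem 2.1 gives the parameter $O(n\gamma^2)$ for every range. It remains to obtain $O(n/\rho^2)$ when $\rho\le1$.

First let $n=1$ and $X=4\rho^{-1}\log x$. For $k\in\mathbb Z$, let $C_k$ be the part of the epigraph where $|X-k|\le2$. Its universal barrier
$$U_k(z)=\log\operatorname{area}\big((C_k-z)^\circ\big)$$
is $(1,2)$-self-concordant [6]. Choose a smooth $\eta\ge0$, supported in $[-1,1]$, with $\sum_k\eta(X-k)=1$. Define
$$\psi=U-M\rho^{-2}\log x,\qquad\text{where}\quad U=\sum_k\eta(X-k)U_k.$$
This construction has range $\rho$.

At a point $z$ with $k\le X\le k+1$, only $U_k$ and $U_{k+1}$ contribute. By convexity, each of $C_k-z$ and $C_{k+1}-z$ is contained in a fixed multiple of the other. Hence $U_k-U_{k+1}=O(1)$, and the two local norms are equivalent by (P1) and (P3).

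Let $\|h\|$ be one of these norms, and put $b=|h_x|/(\rho x)$. Then $b=O(\|h\|)$ by (P1). Differentiating $U=U_k+\eta(X-k-1)(U_{k+1}-U_k)$ along $h$ gives
$$U'=O(\|h\|),\qquad U''\ge c_3\|h\|^2-c_4b\|h\|,\qquad U'''=O(\|h\|^3),$$
with $c_3,c_4>0$. The logarithmic term has second derivative $Mb^2$. Its first and third derivatives have absolute values $Mb/\rho$ and $2M\rho b^3$. For a large constant $M$ we get $\psi''\ge c_3\|h\|^2/2$, so (1.1) holds with $\kappa=O(1)$ and $\nu=O(\rho^{-2})$.

The polar sets above have area at least a constant multiple of $1/(\rho x(u-F(x)))$, so $\psi$ tends to $+\infty$ at the boundary. A fixed multiple of $\psi$ is thus a barrier with parameter $O(\rho^{-2})$.

For general $n$, let $\psi_i$ be this barrier for $g_i$, and set
$$\Psi_F(x,u)=\min\Big\{\sum_i\psi_i(x_i,u_i)\ \Big|\ \sum_iu_i=u\Big\}.$$
The fibres are locally uniformly bounded, so the minimum is attained and defines a barrier. As in Lemma 3.2, its first three derivatives along a line are those of $\sum_i\psi_i$ along a line. Its parameter is therefore $O(n/\rho^2)$, and its range is $\rho$. □

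## 5 Application to extended entropy optimization

In this problem one minimizes $c^Tx+\sum_ig_i(x_i)$ subject to linear equations and $x\ge0$, where $x|g_i'''|\le\kappa_ig_i''$. We assume $\kappa_i\ge3$, increasing smaller constants if necessary, and put
$$\gamma_i=\kappa_i/3,\qquad R^2=\sum_ir_1(\gamma_i)^2.$$

In [4], one epigraph variable is introduced for each term, at the cost of a parameter $2r_2(\gamma_i)^2$ per term. The resulting complexity value is at least $\sqrt2R$. By Theorem 1.1, the best parameter for a local construction treating one term is
$$\frac{(\kappa_i+3)^3}{27(\kappa_i+1)}.$$
With a single epigraph variable for the whole sum, we can locate the best local complexity value within one unit, even when the $\kappa_i$ differ.

**Theorem 5.1** *The barrier*
$$-(1+R)\log\Big(u-\sum_ig_i(x_i)\Big)-\Big(1+\frac1R\Big)\sum_ir_1(\gamma_i)^2\log x_i$$
*has complexity value at most $R+1$. Every local construction for the epigraph of $\sum_ig_i$ that is valid for all functions with the given constants $\kappa_i\ge3$ has complexity value at least $\sqrt{R^2+1}$.*

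*Proof.* Lemma 3.4 gives the lower bound. For the upper bound, put $v=1+R$, $\lambda=1+1/R$ and $w_i=\lambda r_1(\gamma_i)^2$. Then $v+\sum_iw_i=(R+1)^2$ and $1/v+1/\lambda=1$.

If $b,c\ge0$ and $c+\gamma_ib=2$, we have $f(c)\ge c^2$ and $r_1(\gamma_i)^2f(b)\ge(2-c)^2$. The Cauchy–Schwarz inequality gives
$$vf(c)+w_if(b)\ge vc^2+\lambda(2-c)^2\ge4.$$
Now let $b_i=|h_i|/x_i$. For a separable function, (2.3) can be replaced by
$$H=vc^2+\sum_iw_ib_i^2+a,\qquad T\le2vc^3+2\sum_iw_ib_i^3+3a\big(c+\max_i\gamma_ib_i\big).$$
Scale the direction so that $c+\max_i\gamma_ib_i=2$. All $f(b_i)$ are then nonnegative, and
$$T\le6H-2\Big(vf(c)+\sum_iw_if(b_i)\Big)\le6H-8\le2H^{3/2}.\qquad □$$

## 6 Concluding remarks

For local constructions, the improvement of the epigraph barrier begun in [2] and continued in [4] ends at $\nu^*(n,\gamma)$. Neither derivatives of $F$ nor a nonlinear coupling between $x$ and the slack can beat two well-chosen weights. The exact asymptotic cost per variable is $r_1(\gamma)^2$. In [4], the function $r_1$ arose only for an auxiliary barrier that need not satisfy the second condition in (1.1).

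These lower bounds concern constructions valid on a whole class. They do not exclude better barriers for a particular function, and they are not lower bounds on the iteration count of arbitrary algorithms. Two questions remain open.

- What is the exact local optimum for several compatible constraints sharing the same variables? Lemma 3.5 relies on there being only one epigraph variable.
- Does the upper bound of Theorem 4.1 extend from $\mathcal S$ to $\mathcal F$? The lower bound does, by inclusion.
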